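\documentclass[10pt,a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\z}{\zeta}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\ip}[2]{( {#1} \mid {#2} )}
\newcommand{\norm}[1]{\left\Vert{#1}\right\Vert}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{assumption}[thrm]{Assumption}
\newtheorem{lmm}[thrm]{Lemma}

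\begin{document}

\title[Serially Connected Euler-Bernoulli Beams with Corners]{Optimal Decay Rates for Serially Connected Euler-Bernoulli Beams with Corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{93D15, 35B35, 74K10, 47D06, 11J83}
\keywords{Euler-Bernoulli beam, serially connected beams, planar frames, polynomial stability, frequency domain method, metric Diophantine approximation.}

\begin{abstract}
We study the in-plane motion of a chain of extensible Euler-Bernoulli beams which are rigidly joined at angles, clamped at one end, and damped in all three degrees of freedom at the other. For piecewise Lipschitz parameters the chain is uniformly exponentially stable if and only if it is straight. With $p \geq 1$ corners, none of which has an explicit critical angle, the energy of classical solutions is $O(t^{-2/p})$. For homogeneous beams with a corner at every joint we find the optimal decay exponent for typical lengths and axial stiffnesses. Without critical corners it is $2/p$ on a residual set, but $2/\min\{p,3\}$ almost everywhere. With a critical corner there is no polynomial rate on a residual set, and the exponent is $2/3$ almost everywhere.
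\end{abstract}

\maketitle

\section{Introduction}

Chains of flexible beams are the simplest models of robot arms, masts and frames. A basic question about them is whether one damper at the tip brings the whole structure to rest at a uniform rate. For Euler-Bernoulli beams, positive answers have been obtained in three ways:
\begin{enumerate}
\item Chen, Delfour, Krall and Payre \cite{CDKP} used multipliers to prove uniform exponential stability for piecewise constant parameters which vary monotonically along the chain.
\item Mercier and R\'egnier \cite{MR} treated piecewise constant parameters by means of a spectral gap.
\item Augner \cite{Aug} used the frequency domain method for piecewise Lipschitz parameters with monotone jumps. His result also covers dissipative joints and dynamic controllers, and it is the starting point of this article.
\end{enumerate}
In these works all beams lie on one straight line. Does the conclusion survive if the chain has a corner? If it does not, how does the decay depend on the number of corners?

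At a corner, the shear force in one beam contributes to the axial force in the next, so the longitudinal motion can no longer be left out. This leads to the standard frame model, see \cite{LLS}, \cite{BE}. The conversion between bending and longitudinal waves at a corner is classical in acoustics \cite{CH}, and eigenvalue asymptotics for non-collinear beams were studied by Paulsen \cite{Pau}. Control of planar networks of Timoshenko beams, in which all waves have finite speed, is treated in \cite{LLS}. The closest results on non-exponential decay concern networks in which each edge is either a string or a beam and carries one scalar displacement \cite{AMRV}, \cite{AS}. To our knowledge, the decay rate of an Euler-Bernoulli chain with corners has not been determined before.

We parametrise the chain by arc length $\z \in [0,L]$, with $0 = l^0 < l^1 < \ldots < l^m = L$. At the joint $l^j$, $1 \leq j \leq m-1$, the direction turns by an angle $\alpha_j \in (-\pi,\pi)$. Let $u$ and $w$ be the longitudinal and transverse displacements, and let $R(\alpha)$ be the counterclockwise rotation of $\R^2$ by $\alpha$. The axial force, bending moment and shear force are
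\[
N = EA\, u_\z, \qquad M = EI\, w_{\z\z}, \qquad Q = -M_\z .
\]
The system reads
\begin{equation}
\label{eq:system}
\begin{aligned}
&\rho u_{tt} = N_\z, \qquad \rho w_{tt} = Q_\z && \text{on each beam } (l^{j-1},l^j),\\
&\binom{u}{w}(l^j-) = R(\alpha_j)\binom{u}{w}(l^j+), \quad \binom{N}{Q}(l^j-) = R(\alpha_j)\binom{N}{Q}(l^j+), && j = 1,\ldots,m-1,\\
&w_\z(l^j-) = w_\z(l^j+), \qquad M(l^j-) = M(l^j+), && j = 1,\ldots,m-1,\\
&(u,w,w_\z)(0) = 0, \qquad (N,Q,M)(L) = -K\,(u_t,w_t,w_{t\z})(L),
\end{aligned}
\end{equation}
and its energy is
\[
H(t) = \frac12 \int_0^L \rho |u_t|^2 + \rho |w_t|^2 + EA\, |u_\z|^2 + EI\, |w_{\z\z}|^2 \dd\z .
\]

\begin{assumption}[Parameters and damper]
Throughout the article,
\begin{align}
&\rho,\ EA,\ EI \text{ are Lipschitz continuous and uniformly positive on each beam,} \tag{\textbf{R}}\label{R}\\
&K \in \C^{3\times 3} \text{ and } K + K^* \text{ is positive definite.} \tag{\textbf{D}}\label{D}
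\end{align}
\end{assumption}

No monotonicity of the jumps is required. The jumps enter through the following notion.

\begin{dfntn}[Corners and critical corners]
The joint $l^j$ is a \emph{corner} if $\alpha_j \neq 0$, and $p$ denotes the number of corners. Put $\sigma = (\rho/EI)^{1/4}$ and
\[
r_j = \frac{\sigma(l^j+)}{\sigma(l^j-)}, \qquad
\tilde r_j = \frac{\sqrt{\rho EI}\,(l^j+)}{\sqrt{\rho EI}\,(l^j-)}, \qquad
\Delta_j = (1 + r_j \tilde r_j)\cos\alpha_j + r_j + \tilde r_j .
\]
A corner is \emph{critical} if $\Delta_j = 0$.
\end{dfntn}

We have $\Delta_j > 0$ if $|\alpha_j| \leq \pi/2$, and also if $\rho$ and $EI$ do not jump at $l^j$. If $EI$ is continuous and $\rho$ jumps by the factor $16$, the corner with $\cos\alpha_j = -2/3$ is critical.

Let $\E(t)$ be the least number such that $H(t) \leq \E(t) H_1$ for all classical solutions, where $H_1$ is the initial energy of the time derivative of the solution. We call $\sup\{s \geq 0: \E(t) = O(t^{-s})\}$ the \emph{decay exponent}. Our results are as follows.
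\begin{enumerate}
\item The chain is uniformly exponentially stable if and only if $p = 0$. A single corner, however slight, forces $\E(t) \geq c\,t^{-2}$ for $t \geq 1$.
\item If $p \geq 1$ and no corner is critical, then $\E(t) = O(t^{-2/p})$. In every case $\E(t) = O((\log t)^{-4})$.
\item Suppose that each beam is homogeneous and each joint is a corner. Fix the angles and the values of $\rho$ and $EI$, and vary the lengths and the values of $EA$. Then the decay exponent is given by this table:
\end{enumerate}
\begin{center}
\begin{tabular}{l|c|c}
 & no critical corner & some critical corner \\ \hline
on a residual set & $2/p$ & $0$ \\
Lebesgue almost everywhere & $2/\min\{p,3\}$ & $2/3$
\end{tabular}
\end{center}
\smallskip
Thus every additional corner can slow down the decay, and yet almost every such chain with at least three corners has the same exponent $2/3$, whatever its angles.

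The mechanism is the following. At frequency $\beta = k^2$, a beam resists transverse motion of its end about $k$ times more strongly than longitudinal motion. A longitudinal wave is therefore almost totally reflected at a corner, and only a fraction of order $1/k$ of its amplitude passes. Its energy also escapes by conversion into bending waves, which cross corners easily. This second route closes when the bending waves interfere destructively. The decay is governed by how closely the longitudinal resonances approach such an interference, and this is an arithmetic question. Arithmetic effects are well known for branched networks \cite{DZ}. Here they appear in a chain, although the damper acts on every degree of freedom of its end.

Section \ref{well-posedness} provides the semigroup setting. Section \ref{stability} treats inhomogeneous beams and proves the first two results, in Theorems \ref{thm:upper} and \ref{thm:corner}. The third result is Theorem \ref{thm:typical}, which is proved in Section \ref{optimal}. Section \ref{conclusion} discusses the scope of the results.

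\section{Well-posedness}
\label{well-posedness}

We use the state $x = (u_t,w_t,N,M)$ in the space $\mathcal X = L_2(0,L;\C^4)$ with the norm
\[
\norm{x}^2 = \int_0^L \rho|x_1|^2 + \rho|x_2|^2 + \frac{|x_3|^2}{EA} + \frac{|x_4|^2}{EI} \dd\z .
\]
Define
\[
\fA x = \big(x_3'/\rho,\ -x_4''/\rho,\ EA\,x_1',\ EI\,x_2''\big), \qquad
\fB x = (x_3,-x_4',x_4)(L), \qquad \fC x = (x_1,x_2,x_2')(L).
\]
Their common domain $D(\fA)$ consists of all $x$ with the following properties. On each beam, $x \in H^1\times H^2\times H^1\times H^2$. At each joint, $x_2'$ and $x_4$ are continuous, and the pairs $(x_1,x_2)$ and $(x_3,-x_4')$ transform by $R(\alpha_j)$ as in \eqref{eq:system}. Finally, $(x_1,x_2,x_2')(0) = 0$. Since $R(\alpha_j)$ is orthogonal, integration by parts gives
\begin{equation}
\label{eq:green}
\ip{\fA x}{y} + \ip{x}{\fA y} = \ip{\fB x}{\fC y} + \ip{\fC x}{\fB y}, \qquad x,y \in D(\fA).
\end{equation}
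The closed loop operator $\A$ is the restriction of $\fA$ to $\ker(\fB + K\fC)$. We write $\Res(\lambda) = (\lambda-\A)^{-1}$.

\begin{prpstn}[Well-posedness]
The operator $\A$ generates a contraction semigroup $(\mathcal T(t))_{t\geq0}$ on $\mathcal X$, has compact resolvent, and has no spectrum on $\ii\R$.
\end{prpstn}

\textbf{Proof.}
The operator is densely defined, and it is dissipative by \eqref{eq:green} and \eqref{D}. To solve $\A x = f$, integrate for $x_1,x_2$ from the clamped end. This determines $\fB x = -K\fC x$, and $x_3,x_4$ follow by integrating from the damped end. Hence $\A$ is bijective with compact inverse, and the Lumer-Phillips Theorem applies.

The equation $\fA x = \ii\beta x$ is a linear system of ordinary differential equations for $(x_1,x_2,x_2',x_3,x_4,x_4')$ with invertible transitions at the joints. If $\A x = \ii\beta x$ with $\beta \in \R$, then \eqref{eq:green} gives $\fC x = 0$ and so $\fB x = 0$. All Cauchy data at $L$ vanish, and $x = 0$. \qed

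Classical solutions are those with initial state in $D(\A)$, so that $\E(t) = \|\mathcal T(t)\A^{-1}\|^2$. We use three known facts about bounded semigroups on Hilbert spaces whose generators have no imaginary spectrum.
\begin{enumerate}
\item Uniform exponential stability is equivalent to $\sup_{\beta\in\R}\norm{\Res(\ii\beta)} < \infty$ (Gearhart-Pr\"uss-Huang, see \cite{EN}).
\item For $a > 0$, we have $\norm{\Res(\ii\beta)} = O(|\beta|^a)$ as $|\beta| \to \infty$ if and only if $\E(t) = O(t^{-2/a})$ \cite[Theorem 2.4]{BT}.
\item If $\norm{\Res(\ii\beta)} = O(\ee^{C\sqrt{|\beta|}})$, then $\E(t) = O((\log t)^{-4})$. This is a special case of \cite[Theorem 1.5]{BD}.
\end{enumerate}
In particular, the decay exponent equals $2/\nu$, where
\[
\nu = \inf\{a > 0: \norm{\Res(\ii\beta)} = O(|\beta|^a)\} \in [0,\infty].
\]

\section{Stability properties}
\label{stability}

We write $\lesssim$ for an inequality up to a constant which depends neither on the frequency nor on the solution, and $\asymp$ for two such inequalities. The positive constants $c$ and $C$ may change from line to line.

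For $\beta\in\R$ the space $\ker(\ii\beta-\fA)$ is three-dimensional, being parametrised by the forces and the moment at $0$. Its elements are determined by their Cauchy data at $L$. Thus
\[
G(\beta) = \max\Big\{ \frac{\norm{x}^2}{|\fB x|^2 + |\fC x|^2} : 0 \neq x \in \ker(\ii\beta-\fA) \Big\}
\]
is finite, continuous and even. This function does not involve the damper, but it determines the growth of the resolvent. For related passages between observability and resolvent growth see \cite{CPSST}.

\begin{prpstn}[Reduction to time-harmonic solutions]
\label{prop:G}
For all $\beta\in\R$,
\[
G(\beta) \lesssim \norm{\Res(\ii\beta)} \lesssim 1 + \sup_{|\beta'-\beta|\leq1} G(\beta').
\]
\end{prpstn}

\textbf{Proof.}
Let $y = \Res(\ii\beta)f$ and $x\in\ker(\ii\beta-\fA)$. By \eqref{eq:green} and \eqref{D},
\begin{equation}
\label{eq:pair}
\ip{f}{x} = \ip{\fC y}{K^*\fC x - \fB x}, \qquad \Re\ip{y}{f} \asymp |\fC y|^2 .
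\end{equation}
The choice $f = x$ gives $\norm{x}^4 \lesssim \norm{\Res(\ii\beta)}\norm{x}^2(|\fB x|^2+|\fC x|^2)$, which is the lower bound.

Since $\Re\ip{\fB x}{\fC x} = 0$, condition \eqref{D} yields $|K^*\fC x-\fB x| \asymp |\fB x|+|\fC x|$. By counting dimensions we can choose $x$ with $K^*\fC x-\fB x = \fC y$. Then \eqref{eq:pair} gives $|\fC y|^2 \lesssim \norm{f}\,G(\beta)^{1/2}|\fC y|$.

Now let $\norm{f} = 1$ and $h(\lambda) = \Re\ip{\Res(\lambda)f}{f}$. We have just shown that $h(\ii s) \leq C_0G(s)$ for $s\in\R$. The function $h$ is harmonic in the right half-plane, is continuous up to the boundary, and satisfies
\[
\Re\lambda\,\norm{\Res(\lambda)f}^2 \leq h(\lambda) \leq 1/\Re\lambda .
\]
By the Herglotz representation it is the Poisson integral of its boundary values, and $\int_\R h(\ii s)\dd s \leq \pi$. Put $\Gamma = C_0\sup_{|s-\beta|\leq1}G(s)$ and $\varepsilon = 1/(4\Gamma+4)$. Splitting the Poisson integral at $|s-\beta| = 1$ gives $h(\varepsilon+\ii\beta) \leq \Gamma+\varepsilon$. Hence $\varepsilon\norm{\Res(\varepsilon+\ii\beta)} \leq 1/2$, and a Neumann series gives $\norm{\Res(\ii\beta)} \leq 1/\varepsilon$. \qed

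From now on $\beta = k^2$ with $k > 0$ large. Write the elements of $\ker(\ii\beta-\fA)$ as $x = (\ii k^2u,\ \ii k^2w,\ k^3n,\ k^2\mu)$, and put $\phi = w'/k$ and $q = -\mu'/k$. On each beam we obtain the \emph{axial} and the \emph{bending equations}
\begin{gather}
u' = k^3n/EA, \qquad n' = -k\rho u, \label{eq:axial}\\
w' = k\phi, \qquad \phi' = k\mu/EI, \qquad \mu' = -kq, \qquad q' = -k\rho w. \label{eq:bending}
\end{gather}
In these variables the joint conditions do not depend on $k$. The functions $\phi$ and $\mu$ are continuous, while $(u,w)$ and $(n,q)$ transform by $R(\alpha_j)$. At a corner with angle $\alpha$, the last two conditions are equivalent to
\begin{equation}
\label{eq:corner}
q_- = \frac{n_+-n_-\cos\alpha}{\sin\alpha}, \quad
q_+ = \frac{n_+\cos\alpha-n_-}{\sin\alpha}, \quad
u_- = \frac{w_-\cos\alpha-w_+}{\sin\alpha}, \quad
u_+ = \frac{w_--w_+\cos\alpha}{\sin\alpha},
\end{equation}
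where the subscripts denote one-sided limits. By a \emph{harmonic solution} we mean a non-zero real solution of \eqref{eq:axial}, \eqref{eq:bending} and the joint conditions with $(u,w,\phi)(0) = 0$. All coefficients are real, so
\begin{equation}
\label{eq:G}
G(k^2) \asymp \sup\ \frac1{\tau^2}\int_0^L u^2+k^2n^2+w^2+\mu^2 \dd\z, \qquad
\tau^2 := \big(u^2+w^2+\mu^2+k^2(n^2+\phi^2+q^2)\big)(L),
\end{equation}
with the supremum taken over all harmonic solutions.

The vector
\[
Z = \Big(w,\ \frac{\phi}{\sigma},\ \frac{\mu}{EI\sigma^2},\ -\frac{q}{EI\sigma^3}\Big)
\]
satisfies $Z' = (k\sigma P+V)Z$ on each beam. Here $PZ = (Z_2,Z_3,Z_4,Z_1)$, and by \eqref{R} the matrix $V(\z)$ is bounded and independent of $k$. The shift $P$ has the eigenvectors $E^\pm = (1,\pm1,1,\pm1)$ with eigenvalues $\pm1$. It is skew-symmetric on their orthogonal complement $\{(b,-b): b\in\R^2\}$. Let $\Pi^+,\Pi^-,\Pi^0$ be the three corresponding orthogonal projections. The next lemma is a version of Levinson's classical dichotomy.

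\begin{lmm}[Waves in one beam]
\label{lem:beam}
For large $k$, solutions of \eqref{eq:axial} and \eqref{eq:bending} on a beam $[l^{j-1},l^j]$ have the following properties.
\begin{enumerate}
\item The values of $|u|+k|n|$ at any two points are comparable.
\item There are solutions $Z^\pm$ with
\begin{align*}
Z^+(l^j) &= E^++O(1/k), & |Z^+(\z)| &\lesssim \ee^{-ck(l^j-\z)},\\
Z^-(l^{j-1}) &= E^-+O(1/k), & |Z^-(\z)| &\lesssim \ee^{-ck(\z-l^{j-1})},
\end{align*}
such that every solution splits as $Z = e^+Z^++e^-Z^-+Z^0$, where $|e^\pm| \lesssim \sup|Z|$, the values of $|Z^0|$ at any two points are comparable, and $|\Pi^\pm Z^0| \lesssim |Z^0|/k$.
\item At either end of the beam, $|Z| \lesssim \norm{w}_{L_2(l^{j-1},l^j)}+|q|$.
\end{enumerate}
\end{lmm}

\textbf{Proof.}
(1) The derivative of $\rho u^2+k^2n^2/EA$ is $\rho'u^2+(1/EA)'k^2n^2$. Apply Gronwall's inequality.

(2) Take the solution with $Z(l^{j-1}) = E^+$ and put $Y(\z) = \exp(-k\int_{l^{j-1}}^\z\sigma)Z(\z)$. Then $Y' = (k\sigma(P-I)+V)Y$. The symmetric part of $P-I$ is non-positive, and it is at most $-1$ on $(E^+)^\perp$. Hence $|Y| \lesssim 1$ and $|(I-\Pi^+)Y| \lesssim 1/k$. The coefficient $y$ of $E^+$ satisfies $|y'| \lesssim |y|+1/k$ and starts at $1$, so $y \asymp 1$. Normalising at $l^j$ gives $Z^+$. The solution $Z^-$ is obtained in the same way from the other end.

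Given $Z$, choose $e^\pm$ so that $\Pi^+Z^0(l^j) = 0$ and $\Pi^-Z^0(l^{j-1}) = 0$. This is a $2\times2$ system whose matrix is close to the identity. Variation of constants, backwards for $\Pi^+$ and forwards for $\Pi^-$, gives $|\Pi^\pm Z^0| \lesssim k^{-1}\sup|Z^0|$. Since $P$ is skew on the range of $\Pi^0$, Gronwall's inequality gives $|\Pi^0Z^0(\z)| \lesssim |\Pi^0Z^0(\z')|+k^{-1}\sup|Z^0|$ for all $\z,\z'$. Therefore $\sup|Z^0| \lesssim |\Pi^0Z^0(\z')|$ for every $\z'$.

(3) Rescale a subinterval $J$ of length $1/k$ to unit length. The equation becomes $Z' = (\sigma_0P+O(1/k))Z$, with a constant $\sigma_0$ in a compact subset of $(0,\infty)$. A solution of $Z' = \sigma_0PZ$ with $Z_1\equiv0$ vanishes. Hence $\sup_J|Z|^2 \lesssim k\int_Jw^2$, and so $|e^\pm| \lesssim k^{1/2}\norm{w}_{L_2}$. Some $J$ in the middle third of the beam has $k\int_Jw^2 \lesssim \norm{w}_{L_2}^2$, which gives $|Z^0| \lesssim \norm{w}_{L_2}$. Thus $Z(l^j) = e^+Z^+(l^j)+O(\norm{w}_{L_2})$, and the fourth component of this identity bounds $e^+$. The other end is treated likewise. \qed

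We need one computation at a joint. If $Z(l^j+) = E^-$ and $u(l^j+) = n(l^j+) = 0$, the joint conditions give
\begin{equation}
\label{eq:Delta}
Z(l^j-) = Z_j^* := (\cos\alpha_j,\ -r_j,\ \tilde r_j,\ -r_j\tilde r_j\cos\alpha_j), \qquad E^-\cdot Z_j^* = \Delta_j .
\end{equation}

\begin{thrm}[Decay rates]
\label{thm:upper}
Let \eqref{R} and \eqref{D} hold. Then $\norm{\Res(\ii\beta)} = O(\ee^{C\sqrt{|\beta|}})$ and $\E(t) = O((\log t)^{-4})$. If no corner is critical, then
\[
\norm{\Res(\ii\beta)} \lesssim (1+|\beta|)^p .
\]
In that case the semigroup is uniformly exponentially stable for $p = 0$, and $\E(t) = O(t^{-2/p})$ for $p \geq 1$.
\end{thrm}

\textbf{Proof.}
By Proposition \ref{prop:G} it suffices to estimate $G$. Take a harmonic solution with $\tau = 1$. The quantity $|Z|+|u|+k|n|$ changes by a factor of at most $C\ee^{Ck}$ along a beam and of at most $Ck$ at a joint. This proves the first assertion.

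Now let all $\Delta_j$ be non-zero. Decompose $Z$ on the $j$-th beam as in Lemma \ref{lem:beam}, and put
\[
a_j = \sup_{(l^{j-1},l^j)}\big(|Z^0|+|u|+k|n|\big), \qquad
\mathcal M = \max_j\big(a_j+|e_j^+|+|e_j^-|\big), \qquad \epsilon = \ee^{-ck}\mathcal M .
\]
At the right end of the beam the lemma gives
\begin{equation}
\label{eq:rightend}
|e_j^+|+\sup|Z^0| \lesssim |Z(l^j-)|+\epsilon, \qquad |\Pi^-Z(l^j-)| \lesssim k^{-1}|Z(l^j-)|+\epsilon .
\end{equation}
In particular $a_m+|e_m^+| \lesssim 1+\epsilon$. For $j < m$, the decomposition on the next beam and \eqref{eq:Delta} give
\[
Z(l^j-) = e_{j+1}^-\big(Z_j^*+O(1/k)\big)+O(a_{j+1}+\epsilon).
\]
Since $\Delta_j \neq 0$, the second inequality in \eqref{eq:rightend} implies $|e_{j+1}^-| \lesssim a_{j+1}+\epsilon$. Hence $Z$, $u$ and $n$ are $O(a_{j+1}+\epsilon)$ on both sides of $l^j$. At a corner it follows that
\[
a_j+|e_j^+| \lesssim k(a_{j+1}+\epsilon).
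\]
At a straight joint $n$ is continuous, and the same estimate holds without the factor $k$. Finally, $w(0) = 0$ gives $|e_1^-| \lesssim a_1+\epsilon$. Altogether $\mathcal M \lesssim k^p(1+\ee^{-ck}\mathcal M)$. Thus $\mathcal M \lesssim k^p$, and $G(k^2) \lesssim k^{2p}$ by \eqref{eq:G}. \qed

\begin{thrm}[One corner destroys exponential stability]
\label{thm:corner}
Let \eqref{R} and \eqref{D} hold and let $p \geq 1$. Then
\[
\max_{|\beta|\leq B}\norm{\Res(\ii\beta)} \gtrsim B \quad (B \geq 1), \qquad \E(t) \gtrsim t^{-2} \quad (t \geq 1).
\]
In particular, $\E(t) \asymp t^{-2}$ if there is exactly one corner and it is not critical.
\end{thrm}

\textbf{Proof.}
We look for a longitudinal resonance at a frequency at which bending is not resonant.

\emph{Step 1: choice of the frequency range.}
Let $\mathcal V$ consist of the real functions $w$ which are $H^2$ on each beam and satisfy $w(0) = w'(0) = w'(L) = 0$, with $w'$ continuous at all joints and $w$ continuous at the straight ones. The form $\int EI|w''|^2$ on $\mathcal V$ has an orthonormal eigenbasis $(w_i)$ in $L_2(\rho\dd\z)$, with eigenvalues $\kappa_i^4$, $\kappa_i \geq 0$. For $X \geq 1$ and $w$ in the span of the $w_i$ with $\kappa_i \leq X$,
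\[
\norm{w}_{L_\infty}^2 \lesssim X\norm{w}_{L_2}^2+X^{-3}\norm{w''}_{L_2}^2 \lesssim X\norm{w}_{L_2}^2 .
\]
Hence $\sum_{\kappa_i\leq X}w_i(\z)^2 \lesssim X$ uniformly in $\z$. Integrating in $\z$ also bounds the number of these eigenvalues. So the measure
\[
\mathfrak m = \sum_i\Big(1+\sum_{j,\pm}w_i(l^j\pm)^2\Big)\delta_{\kappa_i}
\]
satisfies $\mathfrak m([0,X]) \lesssim X$. Apply the weak type Hardy-Littlewood maximal inequality to its restriction to $[0,4X]$. We find $k_*\in[X,2X]$ with $\mathfrak m([k_*-s,k_*+s]) \leq Cs$ for all $s > 0$, where for $s \geq X$ the growth bound is used. Every atom has mass at least one, so $|\kappa_i-k_*| \geq 1/C$ for all $i$. Since $|\kappa^4-k^4| \geq k^3|\kappa-k|$, a dyadic summation gives
\begin{equation}
\label{eq:stiff}
\int\frac{k^6}{(\kappa^4-k^4)^2}\dd\mathfrak m(\kappa) \lesssim 1 \qquad\text{for } |k-k_*| \leq \frac1{2C}.
\end{equation}

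\emph{Step 2: a harmonic solution in this range.}
Let $l^*$ be the last corner. Consider pairs $(u,w)$ with $w\in\mathcal V$, where $u$ is defined on $(0,l^*)$, is $H^1$ on each beam, vanishes at $0$, is continuous at straight joints, and takes the values \eqref{eq:corner} at corners. On these pairs the form
\[
\int_0^{l^*}EA\,|u'|^2\dd\z+\int_0^LEI\,|w''|^2\dd\z
\]
defines a self-adjoint operator $\mathcal L$ with compact resolvent in the $\rho$-weighted $L_2$-space.

Let $(u_0,n_0)$ solve \eqref{eq:axial} on the first beam with $k = k_*$ and $|u_0|+k_*|n_0| \asymp 1$. Fix a non-zero test function $\chi$ on that beam. Integrating $(u_0n_0)'$ against $\chi^2$ shows that $\int\chi^2(\rho u_0^2-k_*^2n_0^2/EA) = O(X^{-2})$, so $\norm{\chi u_0}_{L_2} \asymp 1$. Moreover $\norm{(\mathcal L-k_*^4)(\chi u_0,0)} \lesssim X^2$. Hence $\mathcal L$ has an eigenvalue $k^4$ with $|k-k_*| \lesssim 1/X$.

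For a real eigenfunction, the natural boundary conditions are $q(L) = 0$ and the balance of forces and moments at all joints, with $n(l^*+) = 0$. Continue $u$ to $(l^*,L)$ by solving \eqref{eq:axial} with $n(l^*+) = 0$ and with $u(l^*+)$ from \eqref{eq:corner}. The result is a harmonic solution with $\phi(L) = q(L) = 0$.

\emph{Step 3: its size.}
Let $n_*$ be the largest one-sided value of $|n|$ at a corner. By \eqref{eq:corner}, $|q| \lesssim n_*$ on both sides of every corner. Testing the bending equations with $w_i$ gives
\[
(\kappa_i^4-k^4)\int_0^L\rho\,ww_i\dd\z = k^3\sum_{\text{corners}}\big((qw_i)(l^j-)-(qw_i)(l^j+)\big).
\]
By \eqref{eq:stiff}, $\norm{w}_{L_2} \lesssim n_*$. Lemma \ref{lem:beam}(3) now gives $|Z| \lesssim n_*$ at $L$ and on both sides of every corner. Thus $|u(l^*+)| \lesssim n_*$, and Lemma \ref{lem:beam}(1) gives $(|u|+k|n|)(L) \lesssim n_*$. Consequently $0 < \tau \lesssim n_*$. The integral in \eqref{eq:G} is at least $ck^2n_*^2$, again by Lemma \ref{lem:beam}(1). Hence $G(k^2) \gtrsim k^2 \asymp X^2$ for every large $X$, and the resolvent bound follows from Proposition \ref{prop:G}.

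For large $B$ we thus have $|\beta| \leq B$ and a unit vector $x\in D(\A)$ with $\norm{(\ii\beta-\A)x} \leq C/B$. Then $\norm{\mathcal T(t)x} \geq 1-Ct/B$ and $\norm{\A x} \lesssim B$. Taking $B = 2Ct$ proves the bound on $\E$. \qed

\begin{rmrk}[Dampers at the corners do not help]
Suppose that at some corners the balance of forces and moments contains an external load $-K_j(u_t,w_t,w_{t\z})(l^j-)$, where $K_j$ satisfies \eqref{D}. Theorem \ref{thm:corner} remains true. Indeed, \eqref{eq:green} gains one port for each such corner. The lower bound in Proposition \ref{prop:G} then holds with the velocities and the jumps of force and moment at these corners added to the denominator of $G$. In the proof above, impose $w' = 0$ at these corners in the definition of $\mathcal V$. The resulting solution has balanced forces and $\phi = 0$ there, while $u$, $w$ and the jump of $\mu$ are $O(n_*)$.
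\end{rmrk}

\section{Optimal decay rates}
\label{optimal}

\begin{assumption}[Homogeneous beams]
\label{H}
In this section $\rho$, $EA$ and $EI$ are constant on each beam, and every joint is a corner, so that $m = p+1 \geq 2$. The angles $\alpha_j$, the values $\rho_j$ and $EI_j$, and the matrix $K$ are fixed. The lengths $\ell_j = l^j-l^{j-1}$ and the axial stiffnesses $EA_j$ range over $(0,\infty)^{2m}$.
\end{assumption}

Put $p^* = p$ if no corner is critical, and $p^* = \infty$ otherwise.

\begin{thrm}[Optimal exponents]
\label{thm:typical}
Let \eqref{D} and Assumption \ref{H} hold.
\begin{enumerate}
\item For Lebesgue almost all $(\ell_j,EA_j)_j$ we have $\nu = \min\{p^*,3\}$.
\item For all $(\ell_j,EA_j)_j$ in a residual set we have $\nu = p^*$. More precisely, on that set
\[
\limsup_{\beta\to\infty}\frac{\norm{\Res(\ii\beta)}}{\beta^p} > 0 \quad\text{if } p^* = p, \qquad
\limsup_{\beta\to\infty}\frac{\log\norm{\Res(\ii\beta)}}{\sqrt\beta} > 0 \quad\text{if } p^* = \infty .
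\]
\end{enumerate}
\end{thrm}

The proof occupies the rest of the section. We replace $EA_j$ by the parameter $y_j = (\rho_jEA_j)^{-1/2}$. It suffices to work in an arbitrary compact box $\mathcal P\subset(0,\infty)^{2m}$ of parameters $(\ell_j,y_j)_j$. Constants are uniform on $\mathcal P$ unless a parameter has been fixed. The bending and axial phases of the $j$-th beam are
\[
\theta_j = k\sigma_j\ell_j, \qquad \psi_j = k^2T_j, \qquad\text{where } T_j = \rho_j\ell_jy_j .
\]
Superscripts $L$ and $R$ denote values at the left and right end of a beam.

\subsection*{Elimination of the bending motion}

On the $j$-th beam the solutions of \eqref{eq:bending} are
\begin{equation}
\label{eq:modes}
Z(\z) = e_j^+\ee^{-k\sigma_j(l^j-\z)}E^++e_j^-\ee^{-k\sigma_j(\z-l^{j-1})}E^-+(b_j(\z),-b_j(\z)),
\end{equation}
where $b_j(\z) \in \R^2$ rotates at constant speed and $b_j^L = R(\theta_j)b_j^R$.

Let real numbers $n_j^R,n_{j+1}^L$ for $1\leq j\leq p$ and a vector $z\in\R^3$ be given. The \emph{bending problem} is to solve \eqref{eq:bending} with $w(0) = 0$ and $(w,\phi,q)(L) = z$, with $\phi$ and $\mu$ continuous, and with $q(l^j\pm)$ prescribed by \eqref{eq:corner}. Having solved it, we define $u_j^R,u_{j+1}^L$ by \eqref{eq:corner} and put $u_1^L = 0$. Then all joint conditions hold. In the \emph{truncated problem} we drop, at each end of each beam, the term of \eqref{eq:modes} which is concentrated at the opposite end.

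\begin{lmm}[Bending problem]
\label{lem:reduce}
\leavevmode
\begin{enumerate}
\item The truncated problem has a unique solution. Its amplitudes are linear in the data, with coefficients that are trigonometric polynomials in $\theta$. The values at $l^j\pm$ depend only on $z$ and the forces prescribed at $l^j,\ldots,l^p$.
\item There are constant invertible matrices $B_j$ and constant vectors $f_j \neq 0$ and $f_j'$ such that, in the truncated problem,
\begin{equation}
\label{eq:recursion}
b_j^R = B_jb_{j+1}^L+n_j^Rf_j+n_{j+1}^Lf_j', \qquad \phi(0) = \sigma_1\,(1,1)\cdot b_1^L .
\end{equation}
If $z = (\eta,0,0)$, then $b_m^R = (\eta,0)$ and $e_m^+ = 0$. If $l^j$ is critical, then $u_{j+1}^L$ does not depend on $n_j^R$.
\item For large $k$ the bending problem has a unique solution. Its amplitudes and end values differ from the truncated ones by at most $C\ee^{-ck}$ times the size of the data.
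\end{enumerate}
\end{lmm}

\textbf{Proof.}
At $L$ we have $(Z_1,Z_2,Z_4) = (e_m^++b^1,\ e_m^++b^2,\ e_m^+-b^2)$, where $b_m^R = (b^1,b^2)$. So $z$ determines $e_m^+$ and $b_m^R$.

At $l^j$ write $b = b_j^R$, $\tilde b = b_{j+1}^L$ and $\hat q_\pm = (q/(EI\sigma^3))(l^j\pm)$. The prescribed shear forces give $e_j^+ = b^2-\hat q_-$ and $e_{j+1}^- = \hat q_+-\tilde b^2$. Continuity of $\phi$ and $\mu$ then reads
\[
2b^2-\hat q_- = r_j(2\tilde b^2-\hat q_+), \qquad
b^2-b^1-\hat q_- = \tilde r_j(\hat q_+-\tilde b^1-\tilde b^2).
\]
This is the recursion in \eqref{eq:recursion}, and $B_j$ is invertible. If $b = \tilde b = 0$, then $\hat q_- = r_j\hat q_+ = -\tilde r_j\hat q_+$. So $\hat q_\pm = 0$, and $n_j^R = n_{j+1}^L = 0$ by \eqref{eq:corner}. This shows that $f_j \neq 0$. The condition $w(0) = 0$ determines $e_1^-$ and gives the formula for $\phi(0)$.

If $\tilde b = 0$ and $n_{j+1}^L = 0$, then \eqref{eq:Delta} gives
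\[
0 = E^-\cdot Z(l^j-) = e_{j+1}^-\Delta_j+u_{j+1}^L\sin\alpha_j .
\]
At a critical corner this forces $u_{j+1}^L = 0$, whatever the value of $n_j^R$. This proves (1) and (2).

Both problems are systems of $4m$ linear equations for $4m$ amplitudes. The truncated matrix has a uniformly bounded inverse, and the two matrices differ by $O(\ee^{-ck})$. This proves (3). \qed

It remains to impose $\phi(0) = 0$ and the axial equations. Define $v,U\in\R^{2p}$ and $\varphi\in(\R/\pi\Z)^{2p}$ by
\begin{align*}
v_{2j-1} &= n_j^R+n_j^L, & U_{2j-1} &= u_j^R-u_j^L, & \tan\varphi_{2j-1} &= ky_j\tan(\psi_j/2),\\
v_{2j} &= n_j^R-n_j^L, & U_{2j} &= u_j^R+u_j^L, & \tan\varphi_{2j} &= -ky_j\cot(\psi_j/2),
\end{align*}
for $1\leq j\leq p$. Solving \eqref{eq:axial} from the midpoint of each beam shows that these end values belong to solutions of the axial equations if and only if
\begin{equation}
\label{eq:diag}
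v_i\sin\varphi_i = U_i\cos\varphi_i, \qquad i = 1,\ldots,2p .
\end{equation}
For $z = 0$ and $n_m^L = 0$, the truncated problem defines a matrix $S(\theta)$ and a vector $g(\theta)$ through $U = S(\theta)v$ and $\phi(0) = g(\theta)\cdot v$. (The force $n_1^L$ enters $v$ but has no effect on the bending problem.) Put
\[
\Phi(v) = |g(\theta)\cdot v|+\sum_{i=1}^{2p}\big|v_i\sin\varphi_i-(S(\theta)v)_i\cos\varphi_i\big|, \qquad
F(\theta,\varphi) = \min_{|v|=1}\Phi(v).
\]
The function $F$ is bounded and Lipschitz continuous. It measures how close the chain comes to having a vibration which does not reach the damper.

\begin{lmm}
\label{lem:F}
\leavevmode
\begin{enumerate}
\item If $k$ is large and $F \geq k^{-3}$, then $G(k^2) \lesssim k^2F^{-2}$.
\item For unit vectors $v,\tilde v$ we have $|\tilde v\cdot Sv-v\cdot S\tilde v| \lesssim |g\cdot v|+|g\cdot\tilde v|$.
\item For $0 < s < 1$ and every $i$, the function $|g_i|^{-s}$ is integrable over $(\theta_1,\ldots,\theta_p)\in[0,2\pi]^p$.
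\end{enumerate}
\end{lmm}

\textbf{Proof.}
(1) A harmonic solution with $\tau = 1$ has $|z|+|n_m^L| \lesssim 1$. By Lemma \ref{lem:reduce}, both $U-Sv$ and $g\cdot v$ are $O(1+\ee^{-ck}|v|)$. With \eqref{eq:diag} we get $F|v| \lesssim 1+\ee^{-ck}|v|$, so $|v| \lesssim 1/F$. All bending amplitudes and all end values of $u$ and $n$ are then $O(1/F)$. Now use Lemma \ref{lem:beam}(1) and \eqref{eq:G}.

(2) For the truncated solutions belonging to $v$ and $\tilde v$, consider
\[
\Omega = (u\tilde n-n\tilde u)+(w\tilde q-q\tilde w+\phi\tilde\mu-\mu\tilde\phi).
\]
It has the same value on both sides of each joint. Inserting \eqref{eq:modes} shows that, after truncation, the second bracket equals $2EI_j\sigma_j^3\det(b_j,\tilde b_j)$ at both ends of the $j$-th beam. This determinant is constant along the beam. Moreover $\Omega(l^p+) = 0$, since $n_m^L$ and $b_m$ vanish for both solutions. Summing over the first $p$ beams gives
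\[
\tfrac12(\tilde v\cdot Sv-v\cdot S\tilde v) = -\Omega(0) = -2EI_1\sigma_1^3\det(b_1^L,\tilde b_1^L).
\]
The claim follows from the formula for $\phi(0)$ in \eqref{eq:recursion}.

(3) The $i$-th unit vector corresponds to $n_j^R = \frac12$ and $n_j^L = \pm\frac12$ for one $j$, with all other forces zero. By \eqref{eq:recursion}, $g_i = \sigma_1(1,1)\cdot R(\theta_1)b_1^R$, where $b_1^R$ does not depend on $\theta_1$. Hence $\int|g_i|^{-s}\dd\theta_1 \lesssim |b_1^R|^{-s}$. For $j = 1$ we have $b_1^R = f_1/2 \neq 0$. For $j \geq 2$,
\[
|b_1^R| \asymp |R(\theta_j)f_j\pm B_{j-1}^{-1}f_{j-1}'| .
\]
The vector on the right runs through a circle of positive radius, so the $(-s)$-th power of its length is integrable in $\theta_j$. \qed

\subsection*{The upper bound for almost all chains}

Let $\mathbb P$ be the normalised Lebesgue measure on $\mathcal P$. The next lemma says that smallness of $F$ imposes two essentially independent conditions. One of them is handled by averaging over a diagonal entry, as in Wegner's estimate \cite{Weg}.

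\begin{lmm}[Probability of a nearly trapped vibration]
\label{lem:prob}
Let $0 < s < 1$. There is $\delta_0 > 0$ such that, for each large $k$ and $k^{-3}\leq\delta\leq\delta_0$,
\[
\mathbb P(F\leq\delta) \lesssim k^{-1}\delta^{1+s}(\log k)^{2p}.
\]
\end{lmm}

\textbf{Proof.}
Put $\omega = k^{-3}$, and let $\lambda$ be the measure $\mathrm d\varphi/(|\cos\varphi|+\omega)$ on $\R/\pi\Z$. Its total mass is $O(\log k)$. We first condition on the lengths. Then $\theta$ is fixed, and the pairs $(\varphi_{2j-1},\varphi_{2j})$ are independent.

\emph{Step 1: the distribution of one pair.}
Drop the index $j$ and call the pair $(\varphi,\varphi')$. Let $I,I'$ be arcs of length comparable to $\omega$. We claim that
\begin{equation}
\label{eq:arcs}
\mathbb P(\varphi\in I,\ \varphi'\in I'\mid\ell) \lesssim \lambda(I)\lambda(I'),
\end{equation}
with an additional factor $k^{-1}$ on the right if $|\cos| \gtrsim 1$ on one of the two arcs.

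A shift of $\psi$ by $\pi$ interchanges $\varphi$ and $\varphi'$. It is therefore enough to consider the set $Y$ of those $y$ in the event for which $|\tan(\psi/2)| \leq 1$, and we may assume that $Y$ is not empty. Let $a$ and $a'$ be the values of $|\cos|+\omega$ at the centres of $I$ and $I'$. On $Y$ we have $|\tan\varphi| \leq ky \leq |\tan\varphi'|$, so $a \gtrsim 1/k \gtrsim a'$.

The condition $|\tan(\psi/2)| \leq 1$ defines periodically spaced intervals of $y$ of length $\asymp k^{-2}$. On each of them $\partial_y\tan\varphi \asymp k^3$. The condition $\varphi\in I$ confines $\tan\varphi$ to an interval of length $O(\omega/a^2)$. Hence each of the intervals contains a part of $Y$ of measure $O(\omega^2/a^2)$.

To count the intervals which meet $Y$, use the identity $\tan\varphi = -k^2y^2\cot\varphi'$. Subtracting it at two points $y,\tilde y\in Y$ gives
\[
k^2|y-\tilde y|\,a' \lesssim \omega/a^2+k^2\omega \lesssim k^2\omega .
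\]
So $Y$ meets $O(1+k^2\omega/a') = O(1/(ka'))$ intervals. Its measure is therefore at most a constant times
\[
\frac{\omega^2}{ka^2a'} \asymp \frac{\lambda(I)\lambda(I')}{ka}.
\]
This proves both forms of \eqref{eq:arcs}.

\emph{Step 2: reduction to a product measure.}
Let $\mathcal S_i(\delta)$ be the set of all $\varphi\in(\R/\pi\Z)^{2p}$ for which some unit vector $v$ satisfies $\Phi(v) \leq \delta$ and $|v_i| \geq (2p)^{-1/2}$. These $2p$ sets cover $\{F\leq\delta\}$. As $S$ is bounded, $|\cos\varphi_i| \gtrsim 1$ on $\mathcal S_i(C\delta)$ if $\delta_0$ is small. Tile the torus by cubes of side comparable to $\omega \leq \delta$. Every cube which meets $\mathcal S_i(\delta)$ lies in $\mathcal S_i(C\delta)$. By Step 1,
\[
\mathbb P(\varphi\in\mathcal S_i(\delta)\mid\ell) \lesssim k^{-1}\lambda^{\otimes2p}(\mathcal S_i(C\delta)).
\]

\emph{Step 3: the variable $\varphi_i$.}
Let $\varphi,\tilde\varphi\in\mathcal S_i(C\delta)$ differ only in the $i$-th coordinate, and let $v,\tilde v$ be corresponding unit vectors. For $l \neq i$, the bounded plane vectors $(v_l,(Sv)_l)$ and $(\tilde v_l,(S\tilde v)_l)$ lie within $O(\delta)$ of the same line through the origin. Their determinant is thus $O(\delta)$. By Lemma \ref{lem:F}(2), the determinant for $l = i$ is $O(\delta)$ as well. Since $|v_i|,|\tilde v_i| \gtrsim 1$, we obtain $|\sin(\varphi_i-\tilde\varphi_i)| \lesssim \delta$. So every section of $\mathcal S_i(C\delta)$ in the direction $\varphi_i$ has $\lambda$-measure $O(\delta)$.

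\emph{Step 4: the other variables.}
In the matrix $\operatorname{diag}(\sin\varphi_l)-\operatorname{diag}(\cos\varphi_l)S$, replace the $i$-th row by $g$, and call the determinant $W_i$. It does not depend on $\varphi_i$, and $|W_i| \lesssim \delta$ on $\mathcal S_i(C\delta)$. For each $l \neq i$ it is a linear form in $(\sin\varphi_l,\cos\varphi_l)$, and the coefficient of $\prod_{l\neq i}\sin\varphi_l$ is $g_i$. For real $A \neq 0$ and $A'$ we have
\begin{equation}
\label{eq:onevar}
\int|A\sin\varphi+A'\cos\varphi|^{-s}\dd\lambda(\varphi) \lesssim |A|^{-s}\log k .
\end{equation}
To see this, normalise $A^2+A'^2 = 1$. The integrand is $|\sin(\varphi-\varphi_0)|^{-s}$ with $|\cos\varphi_0| = |A|$. Where $|\varphi-\varphi_0| \geq |A|/2$, it is $O(|A|^{-s})$. On the remaining arc the density of $\lambda$ is at most $2/|A|$, so this arc contributes $O(|A|^{-s})$.

Applying \eqref{eq:onevar} in one variable after another gives $\int|W_i|^{-s}\dd\lambda^{\otimes(2p-1)} \lesssim |g_i|^{-s}(\log k)^{2p-1}$. By Chebyshev's inequality and Step 3,
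\[
\lambda^{\otimes2p}(\mathcal S_i(C\delta)) \lesssim \delta^{1+s}|g_i(\theta)|^{-s}(\log k)^{2p-1}.
\]
Finally we average over the lengths. Modulo $2\pi$, the vector $\theta$ has a density which is bounded uniformly in large $k$. Lemma \ref{lem:F}(3) completes the proof. \qed

\textbf{Proof of Theorem \ref{thm:typical}(1), upper bound.}
Let $0 < \varepsilon < 1$ and $\delta = X^{-2-\varepsilon}$. For $k\in[X,2X]$ we have $|\partial_k\theta| \lesssim 1$ and $|\partial_k\varphi| \lesssim X^2$. For the second bound, differentiate $\tan\varphi_{2j-1}$ and $\cot\varphi_{2j}$ where $|\tan(\psi_j/2)| \leq 1$, and interchange the two angles elsewhere. Hence, if $F \leq \delta$ somewhere in $[X,2X]$, then $F \leq C\delta$ at one of $O(X^3/\delta)$ fixed grid points. By Lemma \ref{lem:prob}, this has probability $O(X^2\delta^s(\log X)^{2p})$.

Choose $s$ with $(2+\varepsilon)s > 2$ and let $X$ run through the powers of $2$. By the Borel-Cantelli Lemma, almost surely $F \geq k^{-2-\varepsilon}$ for all large $k$. Lemma \ref{lem:F}(1) gives $G(\beta) = O(\beta^{3+\varepsilon})$. Thus $\nu \leq 3$ almost surely by Proposition \ref{prop:G}, and $\nu \leq p^*$ by Theorem \ref{thm:upper}. \qed

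\subsection*{Slowly decaying solutions}

For the lower bounds we put the first beam into longitudinal resonance and keep the beams $2,\ldots,p$ away from it.

\begin{lmm}[Solutions concentrated on the first beam]
\label{lem:slow}
Fix $c_0 > 0$. Let $k$ be large and $|\sin\psi_j| \geq c_0$ for $2\leq j\leq p$. Put $\xi = (\cot\varphi_i)_{3\leq i\leq2p}$, so that $\xi = O(1/k)$. For $|\eta| \leq 1$, consider the bending problem with $n_1^R = 1$, $n_m^L = 0$ and $z = (\eta,0,0)$.
\begin{enumerate}
\item There is a unique choice of $v_3,\ldots,v_{2p}$ for which \eqref{eq:diag} holds for $i \geq 3$. The resulting amplitudes and end values are bounded, continuous in $k$, $\eta$ and the parameters, and independent of $y_1$.
\item We have $\phi(0) = g^0+\eta g^1$, where $g^\iota = \mathfrak g^\iota(\theta,\xi)+O(\ee^{-ck})$ for $\iota = 0,1$. The functions $\mathfrak g^\iota$ are smooth near $\xi = 0$ and periodic in $\theta$. There are constants $c_1 > 0$ and $\gamma$ with $\mathfrak g^0(\theta,0) = c_1\sin(\theta_1-\gamma)$. For any $\theta_1,\ldots,\theta_p$, the function $\theta_m\mapsto\mathfrak g^1(\theta,0)$ is not identically zero.
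\item If
\begin{equation}
\label{eq:tune}
g^0+\eta g^1 = 0 \qquad\text{and}\qquad u_1^R = ky_1\tan\psi_1,
\end{equation}
then $G(k^2) \gtrsim k^2(|\eta|+k^{1-p})^{-2}$. If some corner is critical, $k^{1-p}$ may be replaced by $\ee^{-ck}$.
\end{enumerate}
\end{lmm}

\textbf{Proof.}
The equations $v_i = \xi_iU_i$ for $i \geq 3$ form a linear system with matrix $I+O(1/k)$. This proves (1).

The same system for the truncated problem defines $\mathfrak g^0$ and $\mathfrak g^1$. At $\xi = 0$ its solution is $v_i = 0$ for $i \geq 3$, and \eqref{eq:recursion} gives
\[
\mathfrak g^0(\theta,0) = \sigma_1(1,1)\cdot R(\theta_1)f_1, \qquad
\mathfrak g^1(\theta,0) = \sigma_1(1,1)\cdot R(\theta_1)B_1R(\theta_2)\cdots B_pR(\theta_m)\tbinom10 .
\]
This proves (2).

The second condition in \eqref{eq:tune} says that $u_1^L = 0$, $u_1^R$ and $n_1^R = 1$ are end values of a solution of \eqref{eq:axial} on the first beam. On the last beam, solve \eqref{eq:axial} with the Cauchy data $(u_m^L,0)$. We obtain a harmonic solution for which the integral in \eqref{eq:G} is at least $ck^2$, and
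\[
\tau \lesssim \epsilon+|u_m^L|, \qquad \epsilon := |\eta|+\ee^{-ck}.
\]
Let $\mathcal M_j$ be the largest one-sided value of $|n|$ at $l^j,\ldots,l^p$. By Lemma \ref{lem:reduce}, $|u| \lesssim \mathcal M_j+\epsilon$ at these joints. The equations $v_i = \xi_iU_i$ therefore give $\mathcal M_j \lesssim k^{-1}(\mathcal M_{j-1}+\epsilon)$ for $j \geq 2$. Since $\mathcal M_1 \lesssim 1$, we get $|u_m^L| \lesssim k^{1-p}+\epsilon$.

If $l^j$ is critical, let $\mathcal M'$ be the largest end value of $|n|$ on the beams $j+1,\ldots,p$, or zero if $j = p$. By Lemma \ref{lem:reduce}, the end values of $u$ on these beams, and also $u_m^L$, are $O(\mathcal M'+\epsilon)$. Hence $\mathcal M' \lesssim k^{-1}(\mathcal M'+\epsilon)$, and $|u_m^L| \lesssim \epsilon$. \qed

\textbf{Proof of Theorem \ref{thm:typical}(2).}
Take any open box inside $\mathcal P$ and any sufficiently large $k$. We choose a point of this box in three steps. First choose the parameters of the beams $2,\ldots,m$ so that $|\sin\psi_j| = 1$ for $2\leq j\leq p$. Next, since $g^0 = c_1\sin(k\sigma_1\ell_1-\gamma)+O(1/k)$, we can choose $\ell_1$ with $g^0 = 0$. Finally, let $y_1$ vary so that $\psi_1$ runs through a full branch of the tangent. Neither $g^0$ nor $u_1^R$ changes, so \eqref{eq:tune} holds with $\eta = 0$ for some $y_1$.

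At this point Lemma \ref{lem:slow} gives $G(k^2) > ck^{2p}$, and $G(k^2) > \ee^{ck}$ if a corner is critical. The constant $c$ depends on $\mathcal P$ but not on the smaller box. As $G$ depends continuously on the parameters, for each $X\in\N$ the set where the respective inequality holds for some $k > X$ is open and dense in $\mathcal P$. Intersect these sets and apply Proposition \ref{prop:G} and Theorem \ref{thm:upper}. \qed

For a fixed chain only $k$ can be varied, and the two phases of the first beam can be matched only approximately. The next lemma gives the attainable precision. Its proof combines the usual variance method of metric number theory \cite{Har} with the Cauchy-Schwarz argument of the double large sieve \cite{BI}.

\begin{lmm}[Approximation along perturbed squares]
\label{lem:dioph}
Let $\mathcal N\subset\N$ have positive natural density, let $\gamma\in\R$, and let $a_i = (i+\gamma)^2+O(1)$ for $i\in\mathcal N$. Let $0 < \varepsilon < 1$. Then, for almost every $t\in\R$, there are infinitely many $i\in\mathcal N$ with $\operatorname{dist}(ta_i,\Z) \leq i^{-1+\varepsilon}$.
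\end{lmm}

\textbf{Proof.}
Fix a bounded interval $J$. Put $\mathcal N_X = \mathcal N\cap[X,2X]$, $Y = (2X)^{1-\varepsilon}$ and $Y' = X^{1-\varepsilon/2}$. Let $J_X$ be the set of $t\in J$ with $\operatorname{dist}(ta_i,\Z) \geq 1/Y$ for all $i\in\mathcal N_X$. It suffices to show that $|J_X|\to0$ as $X\to\infty$.

Choose an even test function $\chi \geq 0$ on $(-1,1)$ with integral one. By Poisson summation, $\sum_{h\in\Z}\hat\chi(h/Y)\ee^{2\pi\ii hx}$ vanishes when $\operatorname{dist}(x,\Z) \geq 1/Y$. The term $h = 0$ equals one, and the terms with $|h| > Y'$ contribute $o(1)$. Hence
\[
D(t) := \sum_{i\in\mathcal N_X}\ \sum_{1\leq h\leq Y'}\hat\chi(h/Y)\,\ee^{2\pi\ii hta_i}
\]
satisfies $|D| \gtrsim X$ on $J_X$. Majorise the indicator function of $J$ by a multiple of a Fej\'er kernel whose Fourier transform is supported in $[-1,1]$. This gives
\[
X^2|J_X| \lesssim \#\{(i,i',h,h'): |ha_i-h'a_{i'}| \leq 1\}.
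\]
These quadruples satisfy $|\log(h/h')-\log(a_{i'}/a_i)| \lesssim X^{-2}$. Divide $\R$ into intervals of length $X^{-2}$ and apply the Cauchy-Schwarz inequality. The number of quadruples is then $O(\sqrt{\Lambda_1\Lambda_2})$, where
\[
\Lambda_1 = \#\Big\{h_1,\ldots,h_4\leq Y': \Big|\log\frac{h_1h_4}{h_2h_3}\Big| \leq X^{-2}\Big\}, \qquad
\Lambda_2 = \#\Big\{i_1,\ldots,i_4\in\mathcal N_X: \Big|\log\frac{a_{i_1}a_{i_4}}{a_{i_2}a_{i_3}}\Big| \leq X^{-2}\Big\}.
\]
Since $Y' = o(X)$, the first condition forces $h_1h_4 = h_2h_3$. The divisor bound gives $\Lambda_1 \leq Y'^2X^{o(1)}$.

Since $\log a_i = 2\log(i+\gamma)+O(X^{-2})$, the second condition implies
\[
O(1) = (i_1+\gamma)(i_4+\gamma)-(i_2+\gamma)(i_3+\gamma) = (i_1+\gamma)d-(i_1-i_2)(i_1-i_3), \qquad d := i_1+i_4-i_2-i_3 .
\]
If $(i_1-i_2)(i_1-i_3) = 0$ and $X$ is large, then $d = 0$, which leaves $O(X^2)$ quadruples. Otherwise, for each of the $O(X^2)$ pairs $(i_1,d)$, this product is one of $O(1)$ non-zero integers of size $O(X^2)$. By the divisor bound, $\Lambda_2 \leq X^{2+o(1)}$. Altogether $|J_X| \leq X^{-\varepsilon/2+o(1)}$. \qed

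\textbf{Proof of Theorem \ref{thm:typical}(1), lower bound.}
Put $k_i^0 = (2\pi i+\gamma)/(\sigma_1\ell_1)$ for $i\in\N$, with $\gamma$ from Lemma \ref{lem:slow}. Write $\psi = (\psi_j)_{2\leq j\leq p}$ and $T = (T_j)_{2\leq j\leq p}$. For $p = 1$ these vectors are empty. At $k = k_i^0$, the phases $\theta_2,\ldots,\theta_m$ are linear polynomials in $i$, and the $\psi_j$ are quadratic ones. For almost all parameters, every non-trivial integer combination of them, divided by $2\pi$, is non-constant with irrational leading coefficient. By Weyl's Theorem they are then jointly equidistributed modulo $2\pi$. This property does not involve $y_1$. We fix all other parameters so that it holds.

\emph{Step 1: zeros of $g^0$.}
Let $k = k_i^0+s/k_i^0$ with $s$ bounded. Then $\psi(k) = \psi(k_i^0)+2sT+o(1)$ and $\theta(k) = \theta(k_i^0)+o(1)$. As long as the $\sin\psi_j$ stay away from zero, Taylor expansion of $\mathfrak g^0$ gives, uniformly,
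\[
k\,g^0 = c_2s+\Psi(\theta,\psi)+o(1), \qquad
\Psi(\theta,\psi) = \sum_{j=2}^p\big(A_j(\theta)\cot(\psi_j/2)+A_j'(\theta)\tan(\psi_j/2)\big).
\]
Here $c_2 = c_1\sigma_1\ell_1 > 0$, and the $A_j,A_j'$ are smooth periodic functions.

Choose $\bar\theta$ with $\bar\theta_1 = \gamma$ and $\mathfrak g^1(\bar\theta,0) \neq 0$. The function $T\cdot\nabla_\psi\Psi(\bar\theta,\cdot)$ is either zero or unbounded. So there is $\bar\psi$ with all $\sin\bar\psi_j \neq 0$ and $c_2+2T\cdot\nabla_\psi\Psi(\bar\theta,\bar\psi) \neq 0$. Put $\bar s = -\Psi(\bar\theta,\bar\psi)/c_2$. Then
\[
s\mapsto c_2s+\Psi\big(\bar\theta,\ \bar\psi+2(s-\bar s)T\big)
\]
changes sign at $\bar s$.

Let $\mathcal N$ be the set of all large $i$ for which $(\theta,\psi)(k_i^0)$ lies, modulo $2\pi$, in a sufficiently small fixed box around $(\bar\theta,\bar\psi-2\bar sT)$. It has positive density. For $i\in\mathcal N$ the sign change persists, so $g^0$ has a zero $k_i = k_i^0+O(1/i)$. At this zero, $|g^1|$ and $|\sin\psi_j|$ for $2\leq j\leq p$ are bounded below independently of $i$. Neither $\mathcal N$ nor the numbers $k_i$ depend on $y_1$.

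\emph{Step 2: a longitudinal resonance nearby.}
Let $0 < \varepsilon < 1$ and $J_i = \{k: |k-k_i| \leq i^{-2+\varepsilon}\}$. On $J_i$ all phases vary by $o(1)$, so the lower bounds of Step 1 persist. Moreover $|\partial_k\theta|+|\partial_k\xi| \lesssim 1$ there. Hence $\eta(k) = -g^0/g^1$ is continuous and $O(i^{-2+\varepsilon})$ on $J_i$. With this choice the first condition in \eqref{eq:tune} holds, and $u_1^R$ is a bounded continuous function of $k$.

Up to a constant factor, $k_i^2 = (i+\gamma/2\pi)^2+O(1)$. By Lemma \ref{lem:dioph}, for almost every $y_1$ there are infinitely many $i\in\mathcal N$ with
\[
\operatorname{dist}(\psi_1(k_i),\pi\Z) \leq \pi\, i^{-1+\varepsilon/2}.
\]
For large such $i$, the set $\psi_1(J_i)$ contains an interval of radius $c\,i^{-1+\varepsilon}$ around a multiple of $\pi$. Across this interval, $ky_1\tan\psi_1$ passes continuously from below $-c\,i^\varepsilon$ to above $c\,i^\varepsilon$. So the second condition in \eqref{eq:tune} holds at some $k\in J_i$, and Lemma \ref{lem:slow} gives
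\[
G(k^2) \gtrsim k^{2\min\{p^*,\,3-\varepsilon\}} .
\]
By Proposition \ref{prop:G}, $\nu \geq \min\{p^*,3-\varepsilon\}$ for almost every $y_1$. The same proposition and the continuity of $G$ show that $\nu$ is a Borel function of the parameters. Apply Fubini's Theorem and let $\varepsilon$ tend to zero along a sequence. \qed

\section{Conclusion}
\label{conclusion}

For the planar chain \eqref{eq:system}, uniform exponential stability holds exactly when the beams are collinear. With non-critical corners the decay is polynomial, and each corner costs at most one power of the frequency in the resolvent. For homogeneous beams with a corner at every joint, this full loss occurs on a residual set of lengths and axial stiffnesses. Almost everywhere the loss stops at the third corner: the decay exponent is $2$ for one non-critical corner, $1$ for two, and $2/3$ for any larger number.

These are statements about the high-frequency behaviour of the Euler-Bernoulli frame model, and they say nothing about models with shear deformation or rotary inertia. We have treated in-plane motion, a clamped base and a damper acting on all three degrees of freedom. Spatial chains remain open, as do the typical exponent for inhomogeneous beams and the exponent of a prescribed chain with several corners, such as one made of identical beams.

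\end{document}
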